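# Noise Covariates Speed Up Overfitted Gaussian-gated Mixtures of Experts and Their Dendrograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dendrogram methods fit a Gaussian-gated Gaussian mixture of experts once, with $K$ experts in place of the true $K_0$, and then merge. Their theory rests on the worst rate that the singularity of the model allows, which is $N^{-1/(4M)}$ with $M=K-K_0+1$. We ask which rate the maximum likelihood estimator actually has. With weights bounded below, the answer is random. The worst rate occurs with positive limiting probability in every dimension, and the published merging rule can then miss the root-$N$ rate. Our main result is that irrelevant covariates make this event rare. If $q$ independent standard Gaussian covariates are appended, then with limiting probability $1-e^{-\Theta(q^2)}$ the fitted atoms converge at rate $N^{-1/4}$ and the merged atoms at rate $N^{-1/2}$. This holds for every fixed $K>K_0$, although all the slow configurations remain in the model. The likelihood avoids them because a surplus expert gains twice as much from splitting a covariance matrix as from joining a slow cluster. The factor two comes from the edge of the semicircle law. It also makes the likelihood ratio statistic twice the number of surplus parameters, to leading order.

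## 1 Introduction

**Overfitting and merging.** A Gaussian-gated Gaussian mixture of experts (GGMoE) combines affine regressions, each attached to a Gaussian region of the covariate space. Thai, Nguyen, Do, Ho and Drovandi [1] select the number of experts by fitting too many and merging them along a dendrogram. The construction comes from [2], and softmax versions appear in [3, 4].

The bounds in [1] contain an exponent $\bar r(\widehat G_N)$ that depends on the fit, through the number of atoms in its most crowded Voronoi cell. This suggests a question: is the true rate of the dendrogram also random, and if so, how likely is each rate?

**Related work on rates.** Ho and Nguyen [5] tied rates for overfitted location-scale Gaussian mixtures to a polynomial system. Manole and Ho [6] introduced cellwise losses, and [7] treated Gaussian gates. Zhang and Zhang [8] showed that the system has order $2M$, using the zero count of [9] and the Gauss–Hermite construction used in [10]. This gives the pointwise upper bound $(\log N/N)^{1/(4M)}$, and a matching minimax exponent on shrinking neighborhoods. These results do not determine how the maximum likelihood estimator (MLE) behaves at a fixed truth.

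An effect of dimension is known for symmetric two-component fits with a common isotropic variance, where the rate is $N^{-1/8}$ in dimension one and $N^{-1/4}$ in higher dimensions [11]. There, isotropy removes the slow configurations from the model. In our setting they exist in every dimension.

**Related work on likelihood limits.** Describing the MLE as a projection of a Gaussian vector onto a cone goes back to Chernoff [12]; see [13] for mixtures. Le, Pham, Rinaldo and Ho [14] derive the limit law of the Wasserstein error under strong identifiability, which excludes Gaussian components with unknown covariances.

The closest work is that of Kasahara and Shimotsu [15]. For multivariate normal mixtures with one surplus component, they express the limiting likelihood ratio as a maximum over two cones. These cones correspond to our fast and slow regimes when $K=K_0+1$. We allow any number of surplus components and determine which regime wins in high dimension.

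**Main contributions.**

- Theorem 1 shows that the MLE attains the worst rate with positive probability, and that several rates can coexist at one truth.
- Theorem 2, the main result, shows that with $q$ noise covariates the rate is $N^{-1/4}$ except with probability $e^{-\Theta(q^2)}$.
- Theorem 3 gives the size of the likelihood ratio statistic.

**Organization.** Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their limits. The supplementary material contains the proofs.

**Notation.** We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Matrix norms are Frobenius norms unless marked "op". The orthogonal projection onto a subspace $U$ is $\Pi_U$, and $\mathrm W_1$ is the Wasserstein distance of order one.

## 2 Background

**GGMoE models.** An atom is $\theta=(c,\Gamma,a,b,\sigma)$, where $c\in\mathbb R^D$, $\Gamma$ is positive definite, $a\in\mathbb R^{1\times D}$, $b\in\mathbb R$, $\sigma>0$ and $D\ge1$. A mixing measure $G=\sum_\ell\pi_\ell\delta_{\theta_\ell}$ defines a density on $\mathbb R^d$, $d=D+1$:
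$$p_G(x,y)=\sum_\ell\pi_\ell\,\mathcal N(x;c_\ell,\Gamma_\ell)\,\mathcal N(y;a_\ell x+b_\ell,\sigma_\ell).\tag{1}$$
We use (1) as written, without the additional assumption in [1] that covariates are bounded. Each component is Gaussian in $z=(x,y)$, with
$$\mu=\begin{pmatrix}c\\ac+b\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\Gamma&\Gamma a^\top\\a\Gamma&a\Gamma a^\top+\sigma\end{pmatrix}.\tag{2}$$
Both $\theta\mapsto(\mu,\Sigma)$ and $(\Gamma,a,\sigma)\mapsto\Sigma$ are diffeomorphisms.

We observe $N$ independent draws from $p_{G_0}$, where $G_0=\sum_{k\le K_0}\pi_k^0\delta_{\theta_k^0}$ has distinct atoms in the interior of a compact parameter set $\Theta$. We assume that some gate is not standard normal, say $(c_1^0,\Gamma_1^0)\ne(0,I)$. This is needed only to bound the merged estimator's error from below.

**Maximum likelihood estimation.** Fix $K>K_0$, and put $s=K-K_0$ and $M=s+1$. Let $\mathcal O_K$ be the set of mixing measures on $\Theta$ with at most $K$ atoms, each of weight at least $c_0>0$. The proofs in [1] impose the same kind of floor.

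We take $c_0<w_K\min_k\pi_k^0$, where $w_K\le1/K$ is the least weight in any product of Gauss–Hermite rules with at most $K$ nodes. This number does not depend on the dimension. Let $\widehat G_N$ be any measurable maximizer of the likelihood over $\mathcal O_K$.

**The dendrogram.** The algorithm of [1] repeatedly merges the pair of atoms minimizing
$$\frac{\pi\pi'}{\pi+\pi'}\Big(\|c-c'\|^2+|b-b'|^2+\|\Gamma-\Gamma'\|+\|a-a'\|+|\sigma-\sigma'|\Big).$$
The measure with $\kappa$ atoms is $G^{(\kappa)}$, and the minimum at that level is the height $\mathsf h^{(\kappa)}$. In whatever order a group of atoms is merged, the result has their total weight and the parameters
$$\big(\bar c,\ \ \bar\Gamma+\operatorname{Cov}(c),\ \ \bar a+\operatorname{Cov}(b,c),\ \ \bar b,\ \ \bar\sigma+\operatorname{Var}(b)\big).\tag{3}$$
Bars and covariances refer to the normalized weights within the group.

## 3 The Random Rate of the Dendrogram

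### 3.1 Fast and Slow Regimes

We follow the error of the fitted atoms, the largest spurious height, and the error after merging:
$$\Delta(G)=\max_\ell\min_k\|\theta_\ell-\theta_k^0\|,\qquad H(G)=\max_{\kappa>K_0}\mathsf h^{(\kappa)},\qquad \mathrm{Err}(G)=\mathrm W_1(G^{(K_0)},G_0).$$
If $G$ has at most $K_0$ atoms, set $H=0$ and $G^{(K_0)}=G$. The regimes are as follows.

| Regime | $\Delta$ | $H$ | $\mathrm{Err}$ |
|---|---|---|---|
| fast ($m=1$) | $\asymp N^{-1/4}$ | $\asymp N^{-1/4}$ | $\lesssim N^{-1/2}$ |
| slow of order $m\ge2$ | $\asymp N^{-1/(4m)}$ | $\asymp N^{-1/(2m)}$ | $\asymp N^{-1/(2m)}$ |

Define
$$\mathsf P_m=\lim_{C\to\infty}\liminf_{N\to\infty}\mathbb P\big(\widehat G_N\text{ satisfies the bounds of regime }m\text{ with constants }1/C\text{ and }C\big).$$
For fixed $C$ and large $N$ the regimes $m\le M$ are disjoint, so $\sum_{m\le M}\mathsf P_m\le1$.

**Theorem 1.**

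(a) $\mathsf P_m>0$ for every integer $m$ with $K/K_0\le m\le M$. In particular, $\mathsf P_M>0$.

(b) If $K\le2K_0$, then $\mathsf P_1>0$.

(c) If $K\ge K_0(j+1)^{D+1}$ for an integer $j\ge5$, then $N^{-1/(2j)}/\Delta(\widehat G_N)=O_P(1)$. In particular, $\mathsf P_1=0$.

The rate experiment in [1] has $D=1$, $K_0=3$ and $K=5$. At that truth, each of the rates $N^{-1/4}$, $N^{-1/8}$ and $N^{-1/12}$ has positive limiting probability.

Part (a) also shows that the near root-$N$ guarantee for merged atoms in [1, Theorem 4 and the paragraph after it] does not hold with probability tending to one. Rule (3) leaves a second-order error in the slope or intercept, computed in (11) below. One repair is to preserve the joint mean and covariance of each group, as [2] does for Gaussian mixtures. Lemma 4 and (6) show that this rule has error $O_P(N^{-1/2})$.

### 3.2 Noise Covariates Make the Fast Regime Typical

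The *$q$-padding* of $G_0$ appends $q$ standard Gaussian covariates independent of $(x,y)$. It is the GGMoE with the same weights and with atoms
$$\big((c_k^0,0),\ \operatorname{diag}(\Gamma_k^0,I_q),\ (a_k^0,0),\ b_k^0,\ \sigma_k^0\big).$$
We fit the full model in all $D+q$ covariates, over any compact parameter set containing these atoms in its interior. Let $\mathsf P_m(q)$ be the resulting probabilities.

**Theorem 2.** Fix $G_0$, $K$ and $c_0$. There is a constant $C$ such that, for all sufficiently large $q$,
$$e^{-Cq^2}\ \le\ \mathsf P_M(q)\ \le\ 1-\mathsf P_1(q)\ \le\ e^{-q^2/(128K)}.\tag{4}$$

The typical exponent is therefore $1/4$, as in a strongly identifiable model, for any fixed amount of overfitting.

For example, take $D=1$, $K_0=2$ and $K=72$. By Theorem 1(c), the error of the MLE is at least of order $N^{-1/10}$ in probability. After enough noise covariates are appended, it has order $N^{-1/4}$ with limiting probability as close to one as desired. This is a statement at a fixed truth, so it is compatible with the local minimax bound of [8].

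### 3.3 Likelihood Gained by Surplus Experts

Let $\mathrm{LR}_N$ be twice the difference between the maximal log-likelihoods over $\mathcal O_K$ and $\mathcal O_{K_0}$ in the padded model.

**Theorem 3.** For every $\eta>0$,
$$\lim_{q\to\infty}\limsup_{N\to\infty}\mathbb P\left(\Big|\frac{\mathrm{LR}_N}{(K-K_0)\,q^2}-1\Big|>\eta\right)=0.$$

An expert has $q^2/2+O(q)$ parameters. The statistic is thus twice the value suggested by Wilks' theorem, and it equals the AIC penalty to leading order.

## 4 Conclusion, Limitations and Perspectives

The polynomial system of [1, 5] describes which slow configurations exist. How often the MLE selects them depends on how well they fit the sampling noise, and in padded models they rarely fit it best.

Our limits take $N\to\infty$ before $q\to\infty$. The constants in the rates may depend on $q$, and we give no finite-sample guarantee. The results concern the global MLE with a weight floor and unrestricted covariances. Natural next questions are whether (4) holds for general sequences of high-dimensional truths, and which exponent is typical when $K$ is large and $D$ is fixed.

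---

# Supplementary Materials

## A Main Difficulty and Proof Sketch

Locally, the MLE projects a standard Gaussian vector $W$ onto a cone of polynomials. With several surplus atoms this cone has many branches, and we do not classify them. Counting parameters does not identify the winner either, because fast and slow branches can have the same dimension to leading order.

We instead record how the cone depends on the covariance of the noise covariates, a parameter of dimension $n=q(q+1)/2$. Up to $O(q)$ further parameters, each element involves at most $K$ quadratic forms. It is linear in some of them and quadratic in $r\le s$ others. If $r=s$, the covariances within each cell are affinely independent, and this forces the fast regime.

A form entering linearly contributes the squared norm of a Gaussian vector, about $n$, to twice the log-likelihood. A form entering quadratically contributes half the squared top eigenvalue of a Wigner matrix, about $2n$. The total is at most about $(K+r)n$, and $(K+s)n$ is attained. So $r=s$ wins by a margin of order $n$.

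## B Reduction to a Gaussian Projection

Along sequences, the constants in $O(\cdot)$ and $\lesssim$ may depend on the sequence and the dimension. Constants named $c$, $C$, $C_1$ or $C_2$ depend on neither the sequence nor $q$.

**Generating functions.** Assign each atom of $G\in\mathcal O_K$ to a nearest true atom, giving cells $V_1,\dots,V_{K_0}$. For $\ell\in V_k$ put
$$L_\ell(t)=\langle\mu_\ell-\mu_k^0,t\rangle,\qquad Q_\ell(t)=\tfrac12t^\top(\Sigma_\ell-\Sigma_k^0)t,$$
and define
$$F_k=\sum_{\ell\in V_k}\pi_\ell e^{L_\ell+Q_\ell}-\pi_k^0.\tag{5}$$
Let $F_{kj}$ be the homogeneous part of degree $j$. With sums over $V_k$,
$$\begin{aligned}
F_{k0}&=\sum\pi_\ell-\pi_k^0,\qquad F_{k1}=\sum\pi_\ell L_\ell,\qquad F_{k2}=\sum\pi_\ell\big(Q_\ell+\tfrac12L_\ell^2\big),\\
F_{k3}&=\sum\pi_\ell\big(L_\ell Q_\ell+\tfrac16L_\ell^3\big),\qquad F_{k4}=\tfrac12\sum\pi_\ell\big(Q_\ell+\tfrac12L_\ell^2\big)^2-\tfrac1{12}\sum\pi_\ell L_\ell^4.
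\end{aligned}\tag{6}$$

Scalar polynomials carry the rotation-invariant Hilbert norm $\|\sum f_\alpha t^\alpha\|^2=\sum\alpha!f_\alpha^2$. It bounds the value of each homogeneous part at a unit vector. It does not increase under composition with an orthogonal projection.

Put $\rho_k=\max_{\ell\in V_k}(\|L_\ell\|+\|Q_\ell\|^{1/2})$ and $\rho=\max_k\rho_k$. Then $F_{kj}=O(\rho_k^j)$ for $j\ge1$.

**Fact A** ([8, Theorem 2.2]; the case $m=1$ is immediate). Let $\pi_1,\dots,\pi_m>0$ and $x_\ell,y_\ell\in\mathbb R$. If the coefficients of $\tau,\dots,\tau^{2m}$ in $\sum_\ell\pi_\ell e^{x_\ell\tau+y_\ell\tau^2}$ vanish, then all $x_\ell$ and $y_\ell$ are zero.

By scaling and compactness, Fact A gives, for every nonempty cell and every $t$,
$$\max_{\ell\in V_k}\big(|L_\ell(t)|+|Q_\ell(t)|^{1/2}\big)\le C\max_{1\le j\le2|V_k|}|F_{kj}(t)|^{1/j}.\tag{7}$$

**The score space.** Let $\phi_k$ be the $k$-th true Gaussian density. Let $\mathcal H$ be the space of tuples $T=(T_k)_{k\le K_0}$ of polynomials of degree at most $2M$. We identify $T$ with the function
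$$\sum_kT_k(-\nabla)\phi_k\big/p_{G_0}\in L^2(p_{G_0})$$
and use the $L^2$ inner product. The function is square integrable because $\phi_k/p_{G_0}\le1/\pi_k^0$. Its mean is $\sum_kT_k(0)$.

The identification is injective. Indeed, the numerator has Laplace transform $\sum_kT_k(t)\exp(\langle\mu_k^0,t\rangle+t^\top\Sigma_k^0t/2)$. On a generic ray, the ratio of any two of these exponentials grows or decays faster than every polynomial.

Let $T(G)\in\mathcal H$ be the truncation of $(F_k)_k$ at degree $2M$.

**Padded models.** Here $t\in\mathbb R^d\oplus\mathbb R^q$. For a subspace $U\supset\mathbb R^d$, write $t=u+v$ with $u\in U$ and $v\in U^\perp$. Every $\phi_k$ has the same standard Gaussian factor on $U^\perp$. Orthogonality of Hermite polynomials therefore gives
$$\langle Pf,P'f'\rangle=\langle P,P'\rangle\langle f,f'\rangle\tag{8}$$
for tuples $P,P'$ of polynomials in $u$ and scalar polynomials $f,f'$ in $v$. Taking $U=\mathbb R^d$ shows that
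$$c\sum_k\|T_k\|^2\le\|T\|^2\le C\sum_k\|T_k\|^2$$
uniformly in $q$. Rotations of $\mathbb R^q$ act isometrically on $\mathcal H$.

**Local sequences.** A *local sequence with limit $T$* consists of $G_i\in\mathcal O_K$ and positive $\epsilon_i\to0$ with $T(G_i)/\epsilon_i\to T$. We usually drop the index $i$. Eventually every cell is nonempty, so $|V_k|\le M$, and (7) gives $\rho_k\lesssim\epsilon^{1/(2|V_k|)}$.

The sequence is *in regime $m$* if the bounds in the table hold eventually, with $\epsilon$ in place of $N^{-1/2}$.

Call $T$ *attainable* if there are $G_\epsilon\in\mathcal O_K$, defined for all small $\epsilon$, with $T(G_\epsilon)/\epsilon\to T$. The attainable elements form a cone $\mathcal A$. For $w\in\mathcal H$, a local sequence is *$w$-optimal* if its limit satisfies $\|w-T\|\le\operatorname{dist}(w,\mathcal A)$.

Let $\mathcal L_N(G)$ be the log-likelihood ratio of $G$ against $G_0$.

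**Lemma 4.** We have $T(\widehat G_N)=O_P(N^{-1/2})$. Every sequence of sample sizes tending to infinity has a subsequence with the following property. The pairs $(\widehat G_N,\mathcal L_N(\widehat G_N))$ can be realized on one probability space, together with a standard Gaussian $W\in\mathcal H$, so that almost surely:

- $(\widehat G_N,N^{-1/2})$ is a $W$-optimal local sequence;
- its limit $T$ satisfies $2\mathcal L_N(\widehat G_N)\to2\langle W,T\rangle-\|T\|^2$.

Consequently, if every $w$-optimal sequence with $w$ in a Borel set $\mathcal B$ is in regime $m$, then $\mathsf P_m\ge\mathbb P(W\in\mathcal B)$. The same holds for a single upper or lower bound on $\Delta$.

*Proof.* The class $\mathcal O_K$ is compact and identifiable, and $|\log p_G(z)|\lesssim1+\|z\|^2$. Hence $\widehat G_N$ is consistent. The weight floor then gives $\rho(\widehat G_N)\to0$ in probability.

**Step 1 – Expansion of the density.** Work near $G_0$ and write $h=\|T(G)\|$. By (7), $\rho^{2M}\lesssim h$. Choose $\gamma>0$ so that $\Psi(z)=e^{\gamma\|z\|^2}$ lies in $L^2(p_{G_0})$. Expand
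$$\tau\mapsto\mathcal N\big(z;\ \mu_k^0+\tau(\mu_\ell-\mu_k^0),\ \Sigma_k^0+\tau^2(\Sigma_\ell-\Sigma_k^0)\big)$$
at $\tau=0$ to order $4M$. For small $\rho$, the next derivative is $O(\rho^{4M+1}\Psi\phi_k)$ on $[0,1]$. Thus
$$f_G:=p_G/p_{G_0}-1=T(G)+g_G+O(\rho h^2\Psi).$$
Here $g_G$ collects the degrees $2M+1,\dots,4M$. It is a combination, with coefficients $O(\rho h)$, of finitely many fixed centered functions, each $O(\Psi)$.

Let $\mathbb E_N$ and $\mathbb E_0$ denote the empirical and true means. With an independent standard normal $\xi$, define $W_N\in\mathcal H$ by
$$\langle W_N,T\rangle=\sqrt N(\mathbb E_N-\mathbb E_0)T+\xi\,\mathbb E_0T.$$
Then $W_N$ converges in law to a standard Gaussian. Since $T(G)$ is centered, uniformly near $G_0$,
$$N\mathbb E_Nf_G=\sqrt N\langle W_N,T(G)\rangle+\rho\,(\sqrt Nh+Nh^2)\,O_P(1).$$

**Step 2 – Tightness.** We use $\log(1+x)\le x-x_-^2/2$, where $x_-$ is the negative part. On the compact set of centered unit vectors of $\mathcal H$, the quantity $\mathbb E_0T_-^2$ has a positive minimum $\gamma_0$, and $\mathbb E_NT_-^2$ converges uniformly. Also $|f_G-T(G)|\lesssim\rho h\Psi$. At $G=\widehat G_N$ we obtain
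$$0\le\mathcal L_N(\widehat G_N)\le\sqrt Nh\,O_P(1)-\big(\gamma_0/2-o_P(1)\big)Nh^2.$$
Hence $h=O_P(N^{-1/2})$.

**Step 3 – The limit.** When $\sqrt Nh$ is bounded, the sample maximum of $|f_G|$ is $o_P(1)$, because $\Psi\in L^2$. Expanding the logarithm gives, uniformly over such $G$,
$$2\mathcal L_N(G)=\|W_N\|^2-\|W_N-\sqrt N\,T(G)\|^2+o_P(1).\tag{9}$$
The tuple $(\widehat G_N,W_N,\sqrt N\,T(\widehat G_N),\mathcal L_N(\widehat G_N))$ is tight. Pass to a weakly convergent subsequence and apply Skorokhod's representation.

For $T'\in\mathcal A$, compare $\widehat G_N$ in (9) with the measures attaining $T'$ at $\epsilon=N^{-1/2}$. This gives $\|W-T\|\le\|W-T'\|$ almost surely. Using a countable dense subset of $\mathcal A$ proves optimality.

Finally, suppose the stated consequence fails. Then there are $\delta>0$ and $C_i,N_i\to\infty$ such that the bounds with constant $C_i$ have probability at most $\mathbb P(W\in\mathcal B)-\delta$ at sample size $N_i$. Along a represented subsequence, these bounds hold eventually on $\{W\in\mathcal B\}$. This contradicts Fatou's lemma. ∎

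## C Proofs of Main Results

### C.1 Recognizing the Regimes

Along a local sequence, (3) keeps every group within a cell at distance $O(\Delta)$ from its true atom. Weights are at least $c_0$. Hence all merges down to level $K_0$ eventually stay within cells. Moreover,
$$\Delta\lesssim\rho,\qquad H\lesssim\rho^2,\qquad\mathrm{Err}\lesssim\epsilon+\Delta^2.\tag{10}$$
The first two bounds hold because $(c,b)$ deviates by $O(\rho)$, while $(\Gamma,a,\sigma)$ is a function of $\Sigma$ and deviates by $O(\rho^2)$. For the third, (6) shows that the cell weights and the cell averages of $(\mu,\Sigma)$ have error $O(\epsilon+\Delta^2)$. Taylor's formula transfers this bound to (3).

**Lemma 5 (fast regime).** Along a local sequence, let $Y_k$ be a subspace, possibly varying with $i$, on which the forms $L_\ell$, $\ell\in V_k$, coincide. Put $R_\ell=Q_\ell\circ\Pi_{Y_k}$. Then $R_\ell=O(\sqrt\epsilon)$ and
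$$F_{k4}\circ\Pi_{Y_k}=\tfrac12\sum_{\ell\in V_k}\pi_\ell R_\ell^2+o(\epsilon).$$
Take a subsequence along which the cells are fixed, the weights converge, and $R_\ell/\sqrt\epsilon\to R_\ell^\infty$. Then
$$r_k:=\dim\operatorname{span}\{R_\ell^\infty:\ell\in V_k\}\le|V_k|-1.$$
If $\sum_kr_k=s$, this subsequence is fast.

*Proof.* On $Y_k$, the common value of the $L_\ell$ is $O(\epsilon)$, by the formula for $F_{k1}$. The formula for $F_{k4}$ gives the displayed identity. Evaluating it at unit vectors gives $R_\ell=O(\sqrt\epsilon)$. The formula for $F_{k2}$ gives $\sum\pi_\ell R_\ell=O(\epsilon)$. So the $R_\ell^\infty$ satisfy a linear relation with positive coefficients, which bounds $r_k$.

Suppose $\sum_kr_k=s$. Then there are $K$ atoms, and that relation is the only one in each cell, up to scale. The vectors $(1,R_\ell^\infty)$, $\ell\in V_k$, are therefore linearly independent.

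Write $t=u+v$ with $v\in Y_k$ and $u\perp Y_k$. The part of $F_{k3}$ that is linear in $u$ and quadratic in $v$ equals $\sum\pi_\ell L_\ell(u)R_\ell(v)+O(\epsilon)$. Together with $F_{k1}=O(\epsilon)$, this gives, for unit $u$,
$$\sum_{\ell\in V_k}\pi_\ell L_\ell(u)\,\big(1,R_\ell/\sqrt\epsilon\big)=O(\sqrt\epsilon).$$
By independence, $L_\ell=O(\sqrt\epsilon)$. The formula for $F_{k4}$ then gives $Q_\ell=O(\sqrt\epsilon)$. So $\Delta\lesssim\sqrt\epsilon$, and (10) gives $H\lesssim\sqrt\epsilon$ and $\mathrm{Err}\lesssim\epsilon$.

Finally, any two atoms in one cell have $\|\Sigma_\ell-\Sigma_{\ell'}\|\gtrsim\sqrt\epsilon$. Hence $\Delta\gtrsim\sqrt\epsilon$ and $H\ge\mathsf h^{(K)}\gtrsim\sqrt\epsilon$. ∎

**Lemma 6 (slow regimes).** Let $m_1,\dots,m_{K_0}$ be positive integers with sum $K$ and maximum $m=m_1$. There are a unit vector $e$ and $\delta>0$ such that $T^*=(-\langle e,t\rangle^{2m_k})_k$ has the following properties.

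- It is attainable.
- Every local sequence whose limit satisfies $\|T-\lambda T^*\|\le\delta\lambda$ for some $\lambda>0$ is slow of order $m$.

Under padding, $e$, $\delta$ and $\|T^*\|$ can be taken independent of $q$.

*Proof.* Note that $m\ge2$, since $K>K_0$. Put $\beta=(-a_1^0,1)^\top$. By our assumption on the first gate, there is a nonzero vector $\zeta'$ among $(\Gamma_1^0)^{-1}c_1^0$ and the columns of $I-(\Gamma_1^0)^{-1}$. Put $\zeta=(\zeta',0)$. Choose $e\in\mathbb R^d$ orthogonal to neither $\beta$ nor $\zeta$.

**Step 1 – Attainability.** In cell $k$, use the $m_k$-point Gauss–Hermite rule $(x_\ell,w_\ell)$, with
$$\pi_\ell=\pi_k^0w_\ell,\qquad L_\ell=\tau x_\ell\langle e,t\rangle,\qquad Q_\ell=-\tfrac12\tau^2\langle e,t\rangle^2.$$
The rule is exact below degree $2m_k$, and its error on $x^{2m_k}$ is $-m_k!$. So, coefficientwise,
$$F_k=-\pi_k^0\frac{m_k!}{(2m_k)!}\tau^{2m_k}\langle e,t\rangle^{2m_k}+O(\tau^{2m_k+1}).$$
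Take $\tau^{2m_k}$ to be the appropriate multiple of $\epsilon$.

**Step 2 – Size of the cluster.** Now consider a local sequence as in the statement, and rescale $\epsilon$ so that $\lambda=1$. For small $\delta$, eventually $F_{k,2m_k}(e)\le-\epsilon/2$. If $|V_k|<m_k$, we would instead have $F_{k,2m_k}=O(\rho_k^{2m_k})=o(\epsilon)$. Hence $|V_k|=m_k$ for all $k$, and $\rho\lesssim\epsilon^{1/(2m)}$.

Put $x=\max_{\ell\in V_1}|L_\ell(e)|$. The number $F_{14}(e)$ is negative if $m=2$, and is $o(\epsilon^{2/m})$ if $m>2$. In both cases, (6) gives $|Q_\ell(e)|\le Cx^2+o(\epsilon^{1/m})$ on $V_1$. Therefore
$$\epsilon/2\le|F_{1,2m}(e)|\le Cx^{2m}+o(\epsilon).$$
Combining this with (7), we eventually have
$$c\,\epsilon^{1/(2m)}\le x\le C\epsilon^{1/(2m)},\qquad\max_{\ell\in V_1}|L_\ell(t)|\le C(\delta\epsilon)^{1/(2m)}\quad\text{for unit }t\perp e.$$
In particular, $\Delta\asymp\epsilon^{1/(2m)}$. The upper bounds on $H$ and $\mathrm{Err}$ follow from (10).

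**Step 3 – Heights.** In cell 1, (2) gives $b_\ell-b_1^0=L_\ell(\beta)+O(\rho^2)$. So, up to $O(\rho^2)$, the deviation of $(c_\ell,b_\ell)$ is an invertible linear image of $\mu_\ell-\mu_1^0$. The latter has cell average $O(\epsilon)$. By the usual decomposition of a sum of squares along a tree, the heights inside $V_1$ sum to at least
$$\sum_{\ell\in V_1}\pi_\ell\big(\|c_\ell-\bar c\|^2+|b_\ell-\bar b|^2\big)\gtrsim\epsilon^{1/m}.$$

**Step 4 – The merged atom.** Write $c^0,\Gamma^0,\dots$ for the first true atom, and put $\chi=\overline{L(\beta)(c-c^0)^\top}$. All identities in this step hold up to $O(\rho^3+\epsilon)=o(\epsilon^{1/m})$. By (6),
$$\bar\Sigma-\Sigma^0=-\overline{(\mu-\mu^0)(\mu-\mu^0)^\top}.$$
Linearizing $a=\Sigma_{yx}\Gamma^{-1}$ gives $\bar a-a^0=-\chi(\Gamma^0)^{-1}$. From $b=\mu_y-ac$ we get $\bar b-b^0=-(\bar a-a^0)c^0$. Also $\operatorname{Cov}(b,c)=\chi$. The merged slope and intercept in (3) thus satisfy
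$$a_*-a^0=\chi\big(I-(\Gamma^0)^{-1}\big)+o(\epsilon^{1/m}),\qquad b_*-b^0=\chi(\Gamma^0)^{-1}c^0+o(\epsilon^{1/m}).\tag{11}$$
One coordinate of this error has leading term $\chi\zeta'=\overline{L(\beta)L(\zeta)}$. By Step 2, this differs from
$$\langle\beta,e\rangle\langle\zeta,e\rangle\,\overline{L(e)^2}$$
by at most $C\delta^{1/(2m)}\epsilon^{1/m}$. Since $\overline{L(e)^2}\ge c_0x^2$, a small enough $\delta$ gives $\mathrm{Err}\gtrsim\epsilon^{1/m}$. ∎

### C.2 Proof of Theorem 1

If $T^*$ is attainable, the limit of a $w$-optimal sequence satisfies $\|T-T^*\|\le2\|w-T^*\|$. Every ball in $\mathcal H$ has positive Gaussian measure. By Lemma 4, for (a) and (b) it is enough to find an attainable $T^*$ such that all local sequences with limits near $T^*$ are in the desired regime.

**(a)** The conditions on $m$ allow a choice of $m_1=m$ and $m_2,\dots,m_{K_0}\in\{1,\dots,m\}$ with sum $K$. Apply Lemma 6.

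**(b)** Put $T_k^*=\|t\|^4$ for $k\le s$, and $T_k^*=0$ otherwise. To attain it, split each of the first $s$ atoms into halves with $L=0$ and $Q=\pm(2\epsilon/\pi_k^0)^{1/2}\|t\|^2$.

If $T$ is near $T^*$, the quartic part of $T_k$ is positive on the unit sphere for $k\le s$. A singleton cell has $F_{k4}=O(\epsilon^2)$, so each of these $s$ cells has exactly two atoms. Their two linear forms agree on a nonzero subspace $Y_k$, since $d\ge2$. In Lemma 5 we then have $r_k=1$ for $k\le s$. Every subsequence has a fast subsequence, so the whole sequence is fast.

**(c)** Let $\mathcal H_j\subset\mathcal H$ consist of the centered tuples of degree at most $j$. Note that $j<M$. We claim that $\mathcal H_j\subset\mathcal A$.

Let $(x_\ell,w_\ell)$ be the product Gauss–Hermite rule with $j+1$ nodes per axis, and let $\tau=\epsilon^{1/(j+1)}$. Given $T_k=\sum_{|\alpha|\le j}f_\alpha t^\alpha$, take
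$$L_\ell=\tau\langle x_\ell,t\rangle,\qquad Q_\ell=-\tfrac12\tau^2\|t\|^2,\qquad\pi_\ell=w_\ell\Big(\pi_k^0+\epsilon\sum_\alpha f_\alpha\tau^{-|\alpha|}\mathrm{He}_\alpha(x_\ell)\Big),$$
where $\mathrm{He}_\alpha$ are the Hermite polynomials. Over all cells these weights sum to one, and they eventually exceed $c_0$.

We have $e^{L_\ell+Q_\ell}=\sum_\alpha\mathrm{He}_\alpha(x_\ell)(\tau t)^\alpha/\alpha!$, and the rule is exact through degree $2j+1$. Hence
$$F_k=\epsilon T_k+O(\tau^{2j+2}+\epsilon\tau^2),$$
which proves the claim.

For almost every $w$, $\operatorname{dist}(w,\mathcal H_j)<\operatorname{dist}(w,\mathcal H_{j-1})$. The limit of a $w$-optimal sequence then has a nonzero part of degree at least $j$, so $\rho\gtrsim\epsilon^{1/j}$. The formula for $F_{k4}$ gives $\rho\lesssim\Delta+\epsilon^{1/4}$. Since $j\ge5$, we get $\Delta\gtrsim\epsilon^{1/j}$. Lemma 4 completes the proof. ∎

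### C.3 Gaussian Widths in Padded Models

We use three standard results [16, 17].

- **Sudakov–Fernique.** If bounded centered Gaussian processes satisfy $\mathbb E(Z_x-Z_y)^2\le\mathbb E(Z'_x-Z'_y)^2$ for all $x,y$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.
- **Semicircle law.** In the $n\times n$ Gaussian orthogonal ensemble (GOE) with off-diagonal variance one, any fixed number of top eigenvalues are at least $(2-o_P(1))\sqrt n$. Each eigenvector is uniform on the sphere, up to sign.

The comparison in Proposition 8 extends the classical Gaussian comparison bound for the top GOE eigenvalue.

Let $\mathcal Q$ be the space of quadratic forms on $\mathbb R^q$, of dimension $n=q(q+1)/2$. Identify a symmetric matrix $A$ with the form $t^\top At/\sqrt2$, which is an isometry. Counting pairings gives
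$$\langle AB,A'B'\rangle=\langle A,A'\rangle\langle B,B'\rangle+\langle A,B'\rangle\langle B,A'\rangle+4\operatorname{tr}(AA'BB').\tag{12}$$
Products are matrix products inside the trace and polynomial products elsewhere. In particular, $\|AB\|\le\sqrt6\|A\|\|B\|$.

Suppose the four forms have operator norm at most $2\eta$, and that $\langle A,B\rangle=\langle A',B'\rangle=\gamma$. Put $x=\langle A,B'\rangle$ and $y=\langle A',B\rangle$. Applying (12) to $(A-A')(A+A')$ and $(B-B')(B+B')$ gives
$$\Big|\langle A^2-A'^2,B^2-B'^2\rangle-(4\gamma^2-2x^2-2y^2)\Big|\le64\eta^2\|A-A'\|\|B-B'\|.\tag{13}$$
Moreover,
$$4\gamma^2-2x^2-2y^2=4\gamma\langle A-A',B-B'\rangle-2(\gamma-x)^2-2(\gamma-y)^2.\tag{14}$$

Let $\psi_k\in\mathcal H$ be the tuple with $1$ in position $k$ and $0$ elsewhere. It represents the positive function $\phi_k/p_{G_0}$. So $\langle\psi_k,\psi_{k'}\rangle>0$, and these numbers do not depend on $q$.

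For $0\le r\le s$, let $\mathcal S_r$ be the set of $T\in\mathcal H$ with $\|T\|\le1$ that can be written as
$$T=P_0+\sum_{\ell=1}^KP_\ell R_\ell+\sum_{\ell=1}^K\psi_{k(\ell)}A_\ell^2,\tag{15}$$
subject to three conditions:

- The $P_\ell$ are tuples of polynomials in $\Pi_{U_0}t$, for a subspace $U_0\supset\mathbb R^d$ of dimension at most $(K+1)(d+K)$. Their degrees are at most $2M$ for $\ell=0$, and $2M-2$ otherwise.
- The $R_\ell$ lie in $\mathcal Q$, and the $A_\ell$ lie in a subspace of $\operatorname{span}(R_1,\dots,R_K)$ of dimension at most $r$.
- Each $\|A_\ell\|\le C_1$, where $C_1$ is fixed in the next lemma.

**Lemma 7.** For a suitable $C_1$, every local sequence with limit $T\ne0$ has $T/\|T\|\in\overline{\mathcal S_s}$. If $T/\|T\|\notin\overline{\mathcal S_{s-1}}$, the sequence is fast.

*Proof.* Rescale $\epsilon$ so that $\|T\|=1$. Let $Y$ be the orthogonal complement of the span of $\mathbb R^d$ and all the deviations $\mu_\ell-\mu_k^0$. Apply Lemma 5 with $Y_k=Y$ for every $k$, and pass to a subsequence as there.

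The polynomial $L_\ell+Q_\ell-R_\ell$ depends only on the projection of $t$ onto
$$U_0=Y^\perp+\sum_k\sum_{\ell\in V_k}(\Sigma_\ell-\Sigma_k^0)Y^\perp,$$
and this space satisfies the dimension bound. Put $E_\ell=e^{L_\ell+Q_\ell-R_\ell}$, which tends to $1$ coefficientwise. Since $R_\ell=O(\sqrt\epsilon)$, we have, up to degree $2M$,
$$F_k=\Big(\sum_{V_k}\pi_\ell E_\ell-\pi_k^0\Big)+\sum_{V_k}\pi_\ell E_\ell R_\ell+\tfrac12\sum_{V_k}\pi_\ell R_\ell^2+o(\epsilon).$$
After division by $\epsilon$, this has the shape (15) up to $o(1)$, with $A_\ell=(\pi_\ell/2\epsilon)^{1/2}R_\ell$.

The limits of the $A_\ell$ span a space of dimension $r\le\sum_kr_k\le s$. Select $r$ of the $A_\ell$ whose limits form a basis. Replace each of the others by the corresponding combination of these. This changes them by $o(1)$ and enforces the rank condition.

For the norm condition, Lemma 5 gives $\|\sum_{V_k}A_\ell^2\|\le C$ eventually. Evaluating at unit vectors gives $\|A_\ell\|_{\rm op}\le C$. With $x=\max_{V_k}\|A_\ell\|$, formula (12) now gives $2x^4-Cx^2\le C$. So $x\le C_1/2$ for a constant $C_1$ independent of $q$.

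After normalizing by a factor $1+o(1)$, we conclude that $T\in\overline{\mathcal S_r}$. If $T\notin\overline{\mathcal S_{s-1}}$, then $\sum_kr_k=s$, and the subsequence is fast by Lemma 5. This applies within any subsequence, so the whole sequence is fast. ∎

For a bounded set $\mathcal S\subset\mathcal H$, write $\omega(\mathcal S)=\sup_{T\in\mathcal S}\langle W,T\rangle$.

**Proposition 8.** As $q\to\infty$, $\ \mathbb E\,\omega(\mathcal S_r)\le\sqrt n\,\big(\sqrt{K+r}+o(1)\big)$.

*Proof.* Fix $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$.

**Step 1 – Removing large eigenvalues.** Take $T$ as in (15). Let $U_1$ be spanned by $U_0$ and the eigenvectors of the $A_\ell$ whose eigenvalues exceed $\eta$ in absolute value. Define
$$U_{j+1}=U_j+\sum_\ell A_\ell U_j.$$
The block $\Pi_{U_j^\perp}A_\ell\Pi_{U_j}$ has range in $U_{j+1}\cap U_j^\perp$. These spaces are mutually orthogonal, so the squared norms of the blocks, summed over $j$ and $\ell$, total at most $KC_1^2$. Hence some $j\le1+KC_1^2/\eta^2$ has all its blocks of norm at most $\eta$.

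Put $U=U_j$. Its dimension is bounded independently of $q$. Write $t=u+v$ with $u\in U$ and $v\perp U$, and split $A_\ell=A_\ell^u+A_\ell^\times+A_\ell^v$ into its parts of degree $0$, $1$ and $2$ in $v$. Then
$$\|A_\ell^\times\|\le\sqrt2\,\eta,\qquad\|A_\ell^v\|_{\rm op}\le\eta.$$

Set $T^\times=\sum_\ell\psi_{k(\ell)}A_\ell^\times(2A_\ell-A_\ell^\times)$, so that $\|T^\times\|\le C\eta$. The bilinear form $(A,B)\mapsto\langle W,\psi_kAB\rangle$ on $\mathcal Q$ has bounded variance at unit vectors. By a $1/4$-net of the sphere, its expected norm is at most $C\sqrt n$. So the terms $T^\times$ contribute at most $C\eta\sqrt n$ to $\mathbb E\,\omega(\mathcal S_r)$.

Choose orthonormal quadratic forms $X_1,\dots,X_K$ in $v$ whose span contains the restrictions of all the $R_\ell$ to $U^\perp$. We can arrange that $A_\ell^v=\sum_j\alpha_{\ell j}X_j$ with $\alpha_{\ell j}=0$ for $j>r$. Then
$$T-T^\times=S+\sum_{j=1}^K\tilde P_jX_j+\sum_\ell\psi_{k(\ell)}\Big(\sum_j\alpha_{\ell j}X_j\Big)^2,\tag{16}$$
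where $S$ has degree at most one in $v$, and the $\tilde P_j$ are tuples of polynomials in $u$. By (8), the three terms are orthogonal.

Define $K\times K$ matrices
$$\Lambda'=\big(\langle\tilde P_i,\tilde P_j\rangle\big)_{i,j},\qquad\Lambda''=2\sum_{\ell,\ell'}\langle\psi_{k(\ell)},\psi_{k(\ell')}\rangle\,\langle\alpha_\ell,\alpha_{\ell'}\rangle\,\alpha_\ell\alpha_{\ell'}^\top.$$
Both are positive semidefinite, the second by the Schur product theorem. Also $\Lambda''_{jj}=0$ for $j>r$. By (8) and (12), the last two terms of (16) have squared norms $\operatorname{tr}\Lambda'$ and $\operatorname{tr}\Lambda''$, up to an error $C\eta^2$. Hence
$$\|S\|^2+\operatorname{tr}\Lambda'+\operatorname{tr}\Lambda''\le1+C\eta,\qquad\|\alpha_\ell\|\le C_1.\tag{17}$$

**Step 2 – Optimizing over the frame.** Fix data $\Xi=(U,k(\cdot),S,\tilde P,\alpha)$ satisfying (17). Let $X$ range over the orthonormal frames with $\|\sum_j\alpha_{\ell j}X_j\|_{\rm op}\le2\eta$ for all $\ell$. Denote the right side of (16) by $T_{\Xi,X}$.

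Apply (8), (13) and (14). Since $\langle\psi_k,\psi_{k'}\rangle>0$, the negative squares in (14) can be dropped. We obtain
$$\|T_{\Xi,X}-T_{\Xi,X'}\|^2\le\sum_{i,j}\Lambda_{ij}\langle X_i-X_i',X_j-X_j'\rangle,\qquad\Lambda=\Lambda'+2\Lambda''+C\eta^2I.$$
The right side is the increment variance of $\sum_j\langle g_j,X_j\rangle$, where the $g_j\in\mathcal Q$ are jointly Gaussian with $\operatorname{Cov}(g_i,g_j)=\Lambda_{ij}I$. By Sudakov–Fernique,
$$\mathbb E\sup_X\langle W,T_{\Xi,X}\rangle\le\sum_j\mathbb E\|g_j\|\le\sqrt n\sum_j\sqrt{\Lambda_{jj}}.$$
Put $\lambda_j=\Lambda'_{jj}+\Lambda''_{jj}$. Then $\Lambda_{jj}\le2\lambda_j+C\eta^2$ for $j\le r$, and $\Lambda_{jj}\le\lambda_j+C\eta^2$ for $j>r$. Cauchy–Schwarz and (17) give
$$\sum_j\sqrt{\Lambda_{jj}}\le\sqrt{2r+(K-r)}+C\eta=\sqrt{K+r}+C\eta.$$

**Step 3 – Optimizing over the remaining data.** The subspace $U$ ranges over Grassmannians of dimension $O_\eta(q)$. Given $U$, the triple $(S,\tilde P,\alpha)$ ranges over a bounded set of dimension $O_\eta(q)$. There are boundedly many maps $k(\cdot)$.

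Take nets of mesh $q^{-M-1}$, first for $U$ in operator norm, and then for the triples satisfying (17). Together they have $\exp(O_\eta(q\log q))$ points. A rotation of $\mathbb R^q$ within $Cq^{-M-1}$ of the identity moves $U$ to a net point. Apply it to (16), and then round the triple. For large $q$, this moves (16) by at most $q^{-M}$ and keeps the operator norms below $2\eta$. Since $\mathbb E\|W\|\le\sqrt{\dim\mathcal H}\le Cq^M$, the expected cost is at most $C$.

Each supremum in Step 2 is $C$-Lipschitz in $W$. By concentration, maximizing over the net adds $O_\eta(\sqrt{q\log q})=o(\sqrt n)$ to the expectation. Therefore
$$\limsup_{q\to\infty}\ \mathbb E\,\omega(\mathcal S_r)/\sqrt n\le\sqrt{K+r}+C\eta.$$
Let $\eta\to0$. ∎

For the matching lower bound, let $\mathcal F$ be the set of elements of norm at most one of the form
$$\sum_{k\le K_0}\psi_kR_k+\psi_1\sum_{j\le s}A_j^2,\qquad R_k,A_j\in\mathcal Q.$$

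**Proposition 9.** We have $\mathcal F\subset\mathcal A$, and $\mathbb E\,\omega(\mathcal F)\ge\sqrt n\,\big(\sqrt{K+s}-o(1)\big)$ as $q\to\infty$.

*Proof.* **Step 1 – Attainability.** Let $\nu_1,\dots,\nu_{s+1}\in\mathbb R^s$ be the vertices of a regular simplex with mean zero and covariance $I$. Keep all means at their true values. Split the first atom into $s+1$ equal weights, with
$$Q_\ell=(2\epsilon/\pi_1^0)^{1/2}\sum_j\nu_{\ell j}A_j+\epsilon R_1/\pi_1^0.$$
For $k\ge2$, use one atom with $Q=\epsilon R_k/\pi_k^0$. Then $T(G)/\epsilon$ tends to the given element.

**Step 2 – The quartic part.** Put $\eta=q^{-1/4}$. Let $\mathcal X$ be the set of orthonormal frames $(X_1,\dots,X_s)$ in $\mathcal Q$ with all operator norms at most $\eta$. Let $\mathbf G$ be a GOE matrix acting on $\mathcal Q$, and define
$$Z_X=\Big\langle W,\frac{\psi_1}{\|\psi_1\|}\sum_jX_j^2\Big\rangle,\qquad Z'_X=\sum_j\langle X_j,\mathbf GX_j\rangle.$$
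We have $\mathbb EZ'_XZ'_{X'}=2\sum_{i,j}\langle X_i,X_j'\rangle^2$. So (13) gives
$$\mathbb E(Z'_X-Z'_{X'})^2\le\mathbb E(Z_X-Z_{X'})^2+C\eta^2\sum_j\|X_j-X_j'\|^2.$$
Add an independent linear Gaussian process to $Z$ to account for the last term. Sudakov–Fernique then yields
$$\mathbb E\sup_{\mathcal X}Z'\le\mathbb E\sup_{\mathcal X}Z+C\eta\sqrt n.$$

A uniform unit vector of $\mathcal Q$ is a normalized $q\times q$ GOE matrix, so its operator norm is $O_P(q^{-1/2})$. Hence the top $s$ eigenvectors of $\mathbf G$ form a frame in $\mathcal X$ with probability tending to one. Off this event, bound $\sup Z'$ below by its value at one fixed frame, which has variance $2s$. The semicircle law now gives
$$\mathbb E\sup_{\mathcal X}Z\ge(2s-o(1))\sqrt n.$$
By (12), $\|\sum_jX_j^2\|^2=2s+O(\eta^2)$ on $\mathcal X$. So the quartic elements of $\mathcal F$ have expected width at least $(1-o(1))\sqrt{2sn}$.

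**Step 3 – Adding the quadratic part.** The elements $\sum_k\psi_kR_k$ form a subspace of dimension $K_0n$, orthogonal to the quartic part. Its unit ball has expected width $(1-o(1))\sqrt{K_0n}$. Combine the two parts with coefficients $\sqrt{K_0/(K+s)}$ and $\sqrt{2s/(K+s)}$. Since $K_0+2s=K+s$, the claim follows. ∎

### C.4 Proof of Theorem 2

Let $T$ be the limit of a $W$-optimal sequence. Since $\mathcal A$ is a cone containing $\mathcal F$, optimality gives the first inequality below. Lemma 7 gives the second:
$$\omega(\mathcal F)^2\le2\langle W,T\rangle-\|T\|^2\le\omega(\mathcal S_s)^2.\tag{18}$$

**The fast regime is typical.** Suppose $\omega(\mathcal F)>\omega(\mathcal S_{s-1})$. Both widths are nonnegative, so (18) gives $T\ne0$ and
$$\langle W,T/\|T\|\rangle\ge\omega(\mathcal F)>\omega(\mathcal S_{s-1}).$$
Thus $T/\|T\|\notin\overline{\mathcal S_{s-1}}$, and the sequence is fast by Lemma 7.

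The difference $\omega(\mathcal F)-\omega(\mathcal S_{s-1})$ is $2$-Lipschitz in $W$. By Propositions 8 and 9, and because $K+s<2K$, its mean for large $q$ is at least
$$\sqrt n\,\big(\sqrt{K+s}-\sqrt{K+s-1}-o(1)\big)\ge\sqrt{n/(8K)}.$$
Concentration and Lemma 4 give
$$1-\mathsf P_1(q)\le e^{-n/(64K)}\le e^{-q^2/(128K)}.$$

**The slowest regime persists.** Take $T^*$ and $\delta$ from Lemma 6, with $m_1=M$ and all other $m_k=1$. Define
$$\mathcal B=\Big\{w':\ \sup_{T\in\mathcal S_s}\langle w',T\rangle\le\sqrt{2Kn},\quad|\langle w',T^*\rangle|\le\sqrt n\Big\}.$$
By Proposition 8 and concentration, $\mathbb P(W\in\mathcal B)\ge1/2$ for large $q$.

Let $w=w'+\lambda T^*$ with $w'\in\mathcal B$, and let $T$ be the limit of a $w$-optimal sequence. Since $\lambda T^*$ is attainable, $\|w-T\|\le\|w'\|$. With $x=\|T-\lambda T^*\|$, Lemma 7 then gives
$$x^2\le2\langle w',T-\lambda T^*\rangle\le C\sqrt n\,(x+\lambda).$$
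For $\lambda=C_2\sqrt n$ with $C_2$ large, this forces $x\le\delta\lambda$. By Lemma 6, the sequence is slow of order $M$. Lemma 4 and the formula for a shifted Gaussian density give
$$\mathsf P_M(q)\ge\mathbb P(W\in\mathcal B+\lambda T^*)\ge\tfrac12\exp\big(-\lambda\sqrt n-\lambda^2\|T^*\|^2/2\big)\ge e^{-Cq^2}.$$
The middle inequality in (4) holds because the regimes are disjoint. ∎

### C.5 Proof of Theorem 3

By Lemma 4, every subsequential weak limit of $2\mathcal L_N(\widehat G_N)$ can be realized between the two bounds in (18). By Propositions 8 and 9 and concentration, both bounds equal $(K+s+o_P(1))n$ as $q\to\infty$.

The model $\mathcal O_{K_0}$ is regular at $G_0$. The true parameter is interior, and the Fisher information is nonsingular by the injectivity shown in Section B. By Wilks' theorem, $2\max_{\mathcal O_{K_0}}\mathcal L_N$ converges to a chi-square variable with $K_0n+O(q)$ degrees of freedom. That variable equals $(K_0+o_P(1))n$ as $q\to\infty$.

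The difference is $(2s+o_P(1))n=(1+o_P(1))\,sq^2$. ∎
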